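# ONE PRIOR FOR EXACT MINIMAX DENSITY ESTIMATION UNDER UNKNOWN SMOOTHNESS AND UNKNOWN LOSS

Claude

*Autonomous unpublished manuscript*

We prove that one density estimator can be asymptotically minimax, with the exact constant, simultaneously over classes and over loss functions. The estimator is an average of posterior means for a single prior that does not depend on the sample size. The classes include polynomial approximation classes, Sobolev, Hölder and Besov balls, and neighborhoods within them. The losses include the mean-square errors with all positive continuous weights, for the density and for its derivatives, and the Kullback–Leibler divergence. On equicontinuous classes they also include the Hellinger, $\chi^2$ and all other smooth divergences. For general convex models we find necessary and sufficient conditions for such adaptation, both on the model and on the loss.

*Key words and phrases:* adaptive estimation, exact minimax constants, adaptation to the loss, Bayes predictive density, Jacobi polynomials, modulus of continuity.

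**1. Introduction.** In a regular parametric model one estimator is efficient on every neighborhood and for every reasonable loss, and any smooth positive prior produces such an estimator. In nonparametric theory an optimal estimator is designed for a particular class and a particular loss. We ask whether the parametric picture survives at the level of exact constants.

Let $X_1,\dots,X_N$ be independent observations with density $f$ with respect to a measure $\mu$. For a class $W$ of densities and a loss $\varrho$ put
$$\delta(\hat f,W,\varrho)=\sup_{f\in W}\mathbf E_f\varrho(\hat f,f),\qquad \delta_N(W,\varrho)=\inf_{\hat f}\delta(\hat f,W,\varrho).$$
The infimum is over all estimators, possibly randomized, based on $N$ observations.

**Definition 1.** An estimator $f^*$ is *adaptive* on a set of pairs $(W,\varrho)$ if $\delta(f^*,W,\varrho)/\delta_N(W,\varrho)\to1$ for each pair.

Most earlier work fixes the loss. Following Pinsker [13], Efromovich [6] and Golubev [9] obtained adaptive density estimators for ellipsoids and the $L_2$ loss. Zhang [22] treated Besov balls in Gaussian noise. For the $L_2$ loss alone, or the Kullback–Leibler loss alone, aggregation gives oracle inequalities with leading constant one [15], [21]. Adaptation over general convex sets up to constant factors is studied in [10], and rate-adaptive priors in [8].

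Much less is known when the loss varies. The closest result is Efromovich's estimator [7], which is sharp minimax over a Sobolev space both for a function and for its derivatives. Simultaneous optimal rates for all $L_p$ losses are obtained in [18]. Global and pointwise optimality, on the other hand, can be incompatible [3]. In sequential prediction, Chernov and Vovk [4] showed that one forecaster can compete with leading constant one under finitely many mixable proper losses; see [11] for infinite families. This is the nearest precedent for our Theorem 2. It does not reach the Hellinger loss, which is not proper, or losses involving derivatives, which are not dominated by the Kullback–Leibler divergence.

Our starting point is the paper of Rudzkis and Radavičius [16]. Let $(f)_k$ be the projection of $f$ onto the first $k+1$ elements of an orthonormal basis. For the Jacobi basis and the $L_2$ loss they constructed an estimator that is adaptive on neighborhoods within the classes
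$$W_b=\Big\{f:\ \|f-(f)_{k-1}\|_{L_2}^2\le b_k\ \ (k\ge1),\quad 0\le f\le C_1,\quad \int f\,d\mu=1\Big\}.\tag{1}$$
They had earlier treated weighted losses with $b$ known [14]. Such constructions start from a formula for an optimal linear filter. That filter changes with the loss, and for most classes and losses no formula for a minimax estimator is available.

We show that no formula is needed. The prior is a mixture with one component for each estimation problem on a long list. A fixed point argument makes every component least favorable *for the estimator generated by the whole mixture*. The maximal risk in each problem is then an average risk under its own component. Under that component, the predictive density of the mixture nearly coincides with the predictive density of the component, and the latter is a Bayes rule for all quadratic losses at once. The comparison of predictive densities, and their averaging over sample sizes, go back to Barron [2]. The fixed point map is Nash's [12].

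Section 2 states the results and describes the prior. Section 3 gives the proofs.

*General notation.* The letters $C,c$ denote positive constants independent of $N$. A sequence is *negligible* if it is $O(N^{-k})$ for every $k$. We write $d_H^2(f,h)=\int(\sqrt f-\sqrt h)^2d\mu$. For a prior $\pi$, the symbol $\mathbf E_\pi$ denotes expectation when $f$ is drawn from $\pi$ and the sample from $f$.

**2. Main results.** Let $\mu$ be a probability measure on a compact metric space $K$, and let $\{u_k\}_0^\infty$ be an orthonormal basis of $L_2(\mu)$ with $u_0\equiv1$. Let $0=\lambda_0<\lambda_1\le\lambda_2\le\dots$ satisfy $\lambda_k\asymp k^{2/d}$ for some $d>0$. For $f=\sum c_ku_k$ put
$$P_\tau f=\sum e^{-\tau\lambda_k}c_ku_k,\qquad \|f\|_s^2=\sum(1+\lambda_k)^sc_k^2,\qquad H_s=\{f:\|f\|_s<\infty\}.$$
Thus $\|\cdot\|_0$ is the $L_2$ norm. We assume that the operators $P_\tau$, $\tau>0$, preserve positivity. This holds for the Jacobi polynomials with any parameters $\beta,\gamma>-1$ and $\lambda_k=k(k+\beta+\gamma+1)$. It also holds for the trigonometric system on a torus and for the Laplace eigenfunctions of a closed connected manifold [1].

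Fix $I=[C_0,C_1]$ with $0\le C_0<1<C_1$. Let $\mathcal F$ be the set of densities with values in $I$, and put $B_{s,R}=\{f\in\mathcal F:\|f\|_s\le R\}$.

We consider two kinds of losses. A *divergence* is a loss
$$\varrho(\psi,f)=\int\ell(x,\psi(x),f(x))\,d\mu(x),\qquad \ell(x,y,z)=w(x,y,z)(y-z)^2,\tag{2}$$
where $w$ is any positive continuous function on $K\times I^2$. Its *order* is $r=0$, and its estimators take values in $I$. If $C_0>0$, this covers every loss $\int\psi\,\phi(f/\psi)\,d\mu$ with $\phi\in C^2$, $\phi''>0$ and $\phi(1)=\phi'(1)=0$. In particular it covers the squared Hellinger distance and both versions of the Kullback–Leibler and $\chi^2$ divergences. For these losses, truncating an estimator to $I$ can only improve it.

A divergence is of *Bregman type* if $\ell$ is convex in $y$ and
$$\ell(x,y,z)=\Phi(x,z)-\Phi(x,y)-\partial_y\Phi(x,y)(z-y)$$
for some $\Phi$. The usual Kullback–Leibler loss is an example.

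A *quadratic loss of order $r\ge0$* is a loss
$$\varrho(\psi,f)=\int w(x)\,|T(\psi-f)(x)|^2\,d\mu(x),\qquad \psi\in H_r.\tag{3}$$
Here $w$ is any positive continuous function, and $T$ is a bounded linear operator from $H_r$ to a scalar or vector $L_2(\mu)$. The operator is taken from a fixed countable list, which may contain operators of all orders. Examples are the identity, the partial derivatives on a torus, and the operators $(1-x^2)^{r/2}(d/dx)^r$ in the Jacobi case.

A pair $(W,\varrho)$ with $W\subset\mathcal F$ is *admissible* if $W$ is bounded in $H_s$ for some $s>r$ and one of the following holds: $\varrho$ is quadratic, $\varrho$ is of Bregman type, or $W$ is equicontinuous.

We also limit the size of the family of classes. A *chain* is a family of subsets of $\mathcal F$, of any cardinality, that is totally ordered by inclusion.

**Definition 2.** A family $\mathcal W$ of subsets of $\mathcal F$ is *tame* if there are $A\ge1$ and, for all large $N$, collections $\mathcal C_N$ of at most $\exp(\ln^AN)$ chains with the following property. Each $W\in\mathcal W$ contains a point $g$ such that, for every $\theta\in(0,1)$ and all large $N$, some chain in $\mathcal C_N$ has a member $W_N\supset W$ for which the sequence
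$$\sup_{f\in W_N}\ \inf_{h\in W}\|g+\theta(f-g)-h\|_0\tag{4}$$
is negligible.

Given a prior $\Pi$, let $\Pi_t$ be the posterior after $t$ observations, and put
$$m_t=\int h\,\Pi_t(dh),\qquad f^*=\frac1n\sum_{t=N-n+1}^Nm_t.\tag{5}$$
Unless stated otherwise, $n=\lceil N/\ln N\rceil$. Our main result is the following.

**Theorem 1.** *For every tame family $\mathcal W$ there is a discrete prior $\Pi$ on $\mathcal F$, independent of $N$, with the following property. Let $(W,\varrho)$ be any admissible pair with $W\in\mathcal W$, where $\varrho$ has order $r$ and $W$ is bounded in $H_s$, $s>r$. Then for every $\varepsilon>0$ and all large $N$,*
$$\delta(f^*,W,\varrho)\le(1+\varepsilon)\,\delta_N(W,\varrho)+N^{-1+r/s+\varepsilon}.\tag{6}$$

The usual smoothness classes all fit into one tame family. Fix a countable list of convex sets $D\subset\mathcal F$ that includes $\mathcal F$; these may express shape constraints. Fix also countably many one-parameter families $\{J_s\}$ of $[0,\infty]$-valued seminorms, each nondecreasing in its real parameter $s$. Consider the classes
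$$W=\{f\in D:\ J(f)\le Q,\ \|f-g\|_0\le\zeta\},\qquad g\in D,\quad J(g)<Q<\infty,\quad \zeta>0.\tag{7}$$
Small $\zeta$ gives a local problem and large $\zeta$ a global one.

**Proposition 1.** *The classes (7) of the following two kinds, with all possible $g,Q,\zeta$, together form a tame family:*

(a) *$J$ is any seminorm such that, for each $\eta>0$, some listed seminorm $J'$ satisfies $J'\le J\le(1+\eta)J'$;*

(b) *$D=\mathcal F$, $Q=1$ and $J(f)=J_b(f)=\sup_{k\ge1}b_k^{-1/2}\|f-(f)_{k-1}\|_0$, where $b$ is any nonincreasing sequence with $k^{-B}\le b_k\le k^{-1/B}$ for some $B$ and all large $k$.*

Part (a) covers Sobolev and Hölder balls of every real smoothness, and Besov balls of every real smoothness with rational or infinite indices $p,q\ge1$. It also covers weighted Sobolev balls of integer order with every positive continuous weight. With $C_0=0$, part (b) covers the classes (1) for such $b$.

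**Corollary 1.** *For the Jacobi or trigonometric basis, one prior makes $f^*$ adaptive on all admissible pairs $(W,\varrho)$, with $W$ as in Proposition 1, that satisfy one of the following conditions:*

(a) *$\varrho$ is a divergence, $D=\mathcal F$, and $J(u_k)\le C(1+k)^C$;*

(b) *for some $s>r$, the class $W$ is bounded in every $H_{s'}$ with $s'<s$, and $\delta_N(W,\varrho)\ge cN^{-2(s-r)/(2s+d)}$.*

The bound in (b) is the classical rate for derivatives of order $r$ over Sobolev and Hölder balls of smoothness $s$.

**Remark 1.** By a diagonal argument, $f^*$ remains asymptotically minimax along a sequence of radii $\zeta_N\to0$, which may be taken to decrease as slowly as we wish. Hence, under the conditions of [16, Theorem 1] and for $b$ decreasing no faster than a power, $f^*$ attains the local risk $\Delta(g,b)$ found there. The same estimator is optimal for every positive continuous weighting of that loss.

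**Remark 2.** Theorem 1 is an existence theorem. It gives neither a closed form for the prior nor the values of the minimax constants. We do not know whether the average in (5) can be replaced by $m_N$.

*Construction of the prior.* Put $\tau_N=N^{-\ln\ln N}$. For a nonempty $Z\subset B_{s,R}$ with $s>0$, choose a finite $\tau_N$-net $Z^\circ\subset Z$ in $L_2$, and put $S(Z)=P_{\tau_N}Z^\circ\subset B_{s,R}$.

Choose a countable set $\mathcal L$ of losses that is dense, for the uniform distance between the functions $\ln w$, in each of three groups: all divergences, the divergences of Bregman type, and the losses (3) for each given $T$. A *band* of radius $\eta$ is a set $\{f\in\mathcal F:|f-g|\le\eta\text{ a.e.}\}$, where $g$ is measurable with values in $I$. Let $\mathcal U$ consist of $\mathcal F$ and the bands with rational radii and centers in a countable dense subset of $C(K,I)$.

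A *label* is a tuple of one of two types:

- $(s,R,\sigma,\eta)$ with positive rational entries, $R\ge1$ and $\sigma<s$;
- $(s,R,\varrho,U)$ with $\varrho\in\mathcal L$, $U\in\mathcal U$, rational $R\ge1$, and rational $s$ greater than the order of $\varrho$.

Enumerate the labels. A *task* $\alpha$ consists of a finite set $S_\alpha$ and a payoff $G_\alpha(\Pi,f)$, $f\in S_\alpha$. For every sufficiently large $N$, the first $N$ labels generate the following tasks of size $N$.

1) A label $(s,R,\sigma,\eta)$ generates the task
$$S_\alpha=S(B_{s,R}),\qquad G_\alpha(\Pi,f)=\sum_{t=0}^N\mathbf E_f\,\Pi_t\{h:\|h\|_\sigma>N^\eta\}.$$

2) A label $(s,R,\varrho,U)$, a chain $\mathcal C\in\mathcal C_N$ and an integer $1\le j\le N^2$ determine the set
$$Z=\bigcup\big\{W'\cap B_{s,R}\cap U:\ W'\in\mathcal C,\ \ \delta_{N-n}(W'\cap B_{s,R},\varrho)\le j/N\big\}.\tag{8}$$
If $Z\ne\emptyset$, they generate the task $S_\alpha=S(Z)$, $G_\alpha(\Pi,f)=\mathbf E_f\varrho(f^*,f)$.

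Give the tasks of size $N$ equal weights $p_\alpha$ with sum $N^{-2}$. Then $\sum_\alpha p_\alpha\le1$ and $\ln(1/p_\alpha)\le C\ln^AN$. Since $\|h\|_v\ge1$ for every density $h$, we may define the roughness penalty
$$V(h)=\int_0^\infty e^{-v}\,(\ln\|h\|_v)^{a(v)}\,dv,\qquad a(v)=A+e^{-v}.$$
The strict decrease of $a$ will keep the posterior away from densities rougher than the true one.

Let $\Pi_*$ be the unit mass at $u_0$. For a collection $\boldsymbol\pi=(\pi_\alpha)$ of probability measures on the sets $S_\alpha$, let $\Pi^{\boldsymbol\pi}$ be the probability measure proportional to
$$\Pi_*+\sum_\alpha p_\alpha e^{-V}\pi_\alpha.\tag{9}$$
The total mass of (9) lies in $[1,2]$. The prior of Theorem 1 is $\Pi=\Pi^{\boldsymbol\pi}$, with $\boldsymbol\pi$ chosen so that
$$\max_{f\in S_\alpha}G_\alpha(\Pi,f)=\sum_{f\in S_\alpha}\pi_\alpha(f)\,G_\alpha(\Pi,f)\qquad\text{for every }\alpha.\tag{10}$$

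*Generalization.* If the prior may depend on $N$, no smoothness structure is needed. Let $\mathcal G$ be a convex set of densities on any measure space. For a Hilbert seminorm $|\cdot|_\alpha$ on its linear span, put $\varrho_\alpha(\psi,f)=|\psi-f|_\alpha^2$ and
$$\omega_\alpha(z)=\sup\{|f-h|_\alpha:\ f,h\in\mathcal G,\ d_H(f,h)\le z\}.$$
This is the modulus of continuity of Donoho and Liu [5]. We assume that $\mathcal G$ is totally bounded in $L_1$ and in each seminorm used. The setting includes indirect observations and rates arbitrarily close to the parametric one.

**Theorem 2.** *Let $W_1,\dots,W_M\subset\mathcal G$ be convex, let $0<\varepsilon\le1/4$, and let $N\ge N_0(\varepsilon)$. There is a finitely supported prior whose estimator (5), with $n=\lceil\varepsilon N\rceil$, satisfies*
$$\delta(f^*,W_\alpha,\varrho_\alpha)\le(1+C\varepsilon)\,\delta_N(W_\alpha,\varrho_\alpha)+\frac C\varepsilon\,\omega_\alpha^2\Big(\sqrt{\ln(2M)/N}\Big)$$
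*for all $\alpha=1,\dots,M$. Here $C$ is an absolute constant.*

It follows that exact adaptation is always available precisely when the two-point lower bound fails to give the order of the minimax risk.

**Corollary 2.** *Let $|\cdot|$ be a Hilbert seminorm with loss $\varrho$ and modulus $\omega$, and suppose $\delta_N(\mathcal G,\varrho)>0$. The following are equivalent:*

(i) *$\omega^2(N^{-1/2})=o(\delta_N(\mathcal G,\varrho))$;*

(ii) *an adaptive estimator exists for any fixed number of pairs $(W_\alpha,\varrho_\alpha)$, possibly depending on $N$, such that $W_\alpha\subset\mathcal G$ is convex, $|\cdot|_\alpha\le|\cdot|$, and $\delta_N(W_\alpha,\varrho_\alpha)\asymp\delta_N(\mathcal G,\varrho)$.*

The last result identifies the divergences that are compatible with the $L_2$ loss $\varrho_0$ when no smoothness is assumed.

**Theorem 3.** *Let $\mu$ be nonatomic. Let $\varrho$ be a divergence whose integrand $\ell(y,z)$ does not depend on $x$, is continuously differentiable, and is convex in each argument. Then $\varrho$ is of Bregman type if and only if the following holds. For every sequence of convex, $L_2$-totally bounded classes $W(N)\subset\mathcal F$ with $N\delta_N(W(N),\varrho_0)\to\infty$, some estimator is adaptive on the two pairs $(W(N),\varrho)$ and $(W(N),\varrho_0)$.*

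Thus the Kullback–Leibler loss never conflicts with the $L_2$ loss on such classes, whereas the Hellinger loss can. By Theorem 1 the conflict disappears on the usual classes of continuous densities.

**3. Proofs.**

**3.1. Auxiliary results.** For $0\le r\le s$, $s>0$, $v\ge0$, $\tau\le1/e$ and $f\in\mathcal F$,
$$\|h\|_r\le\|h\|_0^{1-r/s}\|h\|_s^{r/s},\tag{11}$$
$$\|f-P_\tau f\|_0\le\tau^{\min(s/2,1)}\|f\|_s,\qquad \ln\|P_\tau f\|_v\le C(1+v)^2\ln(1/\tau).\tag{12}$$
These follow, respectively, from Hölder's inequality, from $1-e^{-x}\le x^\kappa$ for $0<\kappa\le1$, and from $(1+\lambda)^ve^{-2\tau\lambda}\le(1+v/\tau)^v$.

For every loss (2) or (3) and every $\varepsilon>0$,
$$\varrho(\psi',f')\le(1+\varepsilon)\varrho(\psi,f)+C_\varepsilon\big(\|\psi-\psi'\|_r^2+\|f-f'\|_r^2\big).\tag{13}$$
For (3) this follows from the triangle inequality. For (2) we argue pointwise. If $|y-y'|+|z-z'|$ is below a small threshold, we use the uniform continuity of $\ln w$. Otherwise we use the boundedness of $\ell$.

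**Lemma 1.** *Let $\{S_\alpha\}$ be at most countably many finite nonempty sets, and let $\boldsymbol\pi$ range over the product of their probability simplices. If every function $G_\alpha(\boldsymbol\pi,f)$ is continuous in $\boldsymbol\pi$, then for some $\boldsymbol\pi$ the maximum of $G_\alpha(\boldsymbol\pi,\cdot)$ equals its $\pi_\alpha$-mean for every $\alpha$.*

*Proof.* Let $e_\alpha(f)$ be the positive part of the difference between $G_\alpha(\boldsymbol\pi,f)$ and its $\pi_\alpha$-mean. The map
$$\pi_\alpha(f)\longmapsto\frac{\pi_\alpha(f)+e_\alpha(f)}{1+\sum_he_\alpha(h)}$$
is a continuous self-map of the product, which is compact and convex. By the Schauder–Tychonoff theorem it has a fixed point. There $\pi_\alpha(f)\sum_he_\alpha(h)=e_\alpha(f)$ for all $f$. Some $f$ with $\pi_\alpha(f)>0$ has payoff at most the mean, so that $e_\alpha(f)=0$. Hence $\sum_he_\alpha(h)=0$. ∎

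For a finitely supported prior $\pi$, write $m_{\pi,t}$ for its posterior mean and $\bar m_\pi$ for the corresponding average (5).

**Lemma 2.** *If $\Pi\ge e^{-L}\pi$, then*
$$\sum_{t=0}^N\mathbf E_\pi d_H^2(m_{\pi,t},m_t)\le L,\tag{14}$$
*and $\mathbf E_\pi\Pi_t(E)\le e^L\Pi(E)$ for every set $E$ and every $t$. For priors on $\mathcal F$ we also have*
$$\mathbf E_\pi\|f^*-\bar m_\pi\|_0^2\le4C_1L/n.\tag{15}$$

*Proof.* The marginal density of any number of observations under $\pi$ is at most $e^L$ times their marginal density under $\Pi$. Since $\mathbf E_\Pi\Pi_t(E)=\Pi(E)$, the bound on $\mathbf E_\pi\Pi_t(E)$ follows.

For the same reason, the Kullback–Leibler divergence between the two marginal laws of $N+1$ observations is at most $L$. The conditional densities of $X_{t+1}$ given the past are $m_{\pi,t}$ and $m_t$. The chain rule gives (14), because this divergence dominates $d_H^2$. Inequality (15) follows from convexity and the bound $\|f-h\|_0^2\le4C_1d_H^2(f,h)$ on $\mathcal F$. ∎

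**Lemma 3.** *Let $\pi$ be supported on a finite set $S$. If $\varrho$ is quadratic or of Bregman type, then $\mathbf E_\pi\varrho(\bar m_\pi,f)\le\delta_{N-n}(S,\varrho)$. For any divergence and any $\varepsilon>0$ there is $\eta>0$ such that*
$$\mathbf E_\pi\varrho(\bar m_\pi,f)\le(1+\varepsilon)^2\delta_{N-n}(S,\varrho)$$
*whenever $S$ lies in a band of radius $\eta$.*

*Proof.* In the first case $m_{\pi,t}$ is a Bayes rule. For $t\ge N-n$ its Bayes risk is therefore at most $\delta_{N-n}(S,\varrho)$. The claim follows from convexity of the loss in its first argument.

In the second case, choose $\eta'$ so that $w(x,y,z)$ and $w(x,v,v)$ differ by a factor of at most $1+\varepsilon$ whenever $|y-v|,|z-v|\le\eta'$. Then choose $\eta\le\eta'/2$ with $\eta^2\max w\le(\eta'/2)^2\min w$. Let $g$ be the center of the band, and put
$$\varrho_g(\psi,f)=\int w(x,g,g)(\psi-f)^2d\mu.$$
Given $\psi$, let $\tilde\psi=\psi$ where $|\psi-g|\le\eta'$, and $\tilde\psi=g$ elsewhere. For $f$ in the band, pointwise comparison gives $\varrho_g(\tilde\psi,f)\le(1+\varepsilon)\varrho(\psi,f)$. Hence $\delta_{N-n}(S,\varrho_g)\le(1+\varepsilon)\delta_{N-n}(S,\varrho)$.

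Since $\bar m_\pi$ lies in the band, $\varrho(\bar m_\pi,f)\le(1+\varepsilon)\varrho_g(\bar m_\pi,f)$. It remains to apply the argument of the first case to $\varrho_g$. ∎

**Lemma 4.** *Let $g\in\mathcal F\cap H_r$, $Z\subset\mathcal F\cap H_r$ and $\theta\in(0,1)$. Then*
$$\delta_{N-n}(Z,\varrho)\le\frac{\kappa(\theta)}{\mathbf P\{\mathrm{Bin}(N,\theta)\le N-n\}}\ \delta_N\big(g+\theta(Z-g),\varrho\big),$$
*where $\kappa$ depends only on the loss and $\kappa(\theta)\to1$ as $\theta\to1$. The same holds in the setting of Theorem 2, with $\kappa(\theta)=\theta^{-2}$.*

*Proof.* Toss $N$ coins with success probability $\theta$. At a success take the next unused observation from $f$, and at a failure draw from $g$. This produces a sample of size $N$ from $f_\theta=g+\theta(f-g)$. Now condition the coins on having at most $N-n$ successes. The procedure then needs only $N-n$ observations from $f$, and the expectation of any nonnegative statistic grows by at most the reciprocal of the probability of this event.

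Convert an estimate $\psi$ of $f_\theta$ into $\psi'=g+(\psi-g)/\theta$. For a squared seminorm, $\varrho(\psi',f)=\theta^{-2}\varrho(\psi,f_\theta)$. For a divergence, truncate $\psi'$ to $I$. Then $|\psi'-f|\le|\psi-f_\theta|/\theta$, while $|\psi'-\psi|$ and $|f-f_\theta|$ are at most $C_1(1/\theta-1)$. Uniform continuity of $\ln w$ completes the proof. ∎

**Lemma 5.** *Fix a loss of order $r$ and numbers $s>r$, $R$ and $\varepsilon>0$. Let $Z,Z'\subset B_{s,R}$ depend on $N$. Suppose that every point of $Z$ is within $L_2$ distance $\gamma_N$ of some point of $Z'$, where $\gamma_N$ is negligible. Then, up to negligible additive terms:*

(a) *$\delta(\hat f,Z,\varrho)\le(1+\varepsilon)\delta(\hat f,Z',\varrho)$ for any estimator that uses at most $N$ observations and satisfies $\sup_{f\in Z}\mathbf E_f\varrho^2(\hat f,f)\le CN$;*

(b) *$\delta_t(Z,\varrho)\le(1+\varepsilon)\delta_t(Z',\varrho)$ for all $t\le N$.*

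*Proof.* Take $f\in Z$ and $h\in Z'$ with $\|f-h\|_0\le\gamma_N$. Samples from $f$ and $h$ can be coupled so that they differ with probability at most $N\gamma_N$. By the Cauchy–Schwarz inequality,
$$\mathbf E_f\varrho(\hat f,f)\le\mathbf E_h\varrho(\hat f,f)+(CN^2\gamma_N)^{1/2}.$$
By (11), $\|f-h\|_r$ is negligible, so (13) gives (a).

For (b) it suffices to consider estimators whose loss is bounded on $B_{s,R}$ by a constant, and to apply (a). Divergences are bounded. For a quadratic loss, we project the estimator radially onto a ball of the corresponding seminorm that contains $B_{s,R}$. This does not increase the loss. ∎

**Lemma 6.** *A prior $\Pi=\Pi^{\boldsymbol\pi}$ satisfying (10) exists. For every task of size $N$ whose label begins with $(s,R)$,*
$$\Pi\ge e^{-L_N}\pi_\alpha,\qquad L_N=C_R(\ln N\,\ln\ln N)^{a(s)}.\tag{16}$$
*For $0\le\sigma<\sigma'$ and $y\ge e$,*
$$\Pi\{\|h\|_\sigma>y\}\le\exp\big(-c(\ln y)^{a(\sigma')}\big),\qquad c=e^{-\sigma}-e^{-\sigma'}.\tag{17}$$

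*Proof.* Let $h\in P_{\tau_N}B_{s,R}$. In the integral defining $V(h)$, use $\|h\|_v\le R$ for $v\le s$ and use (12) for $v>s$. Since $a$ is bounded and decreasing, we get $V(h)\le C_R(\ln N\ln\ln N)^{a(s)}$. Together with the bound on $\ln(1/p_\alpha)$, this proves (16) for every $\boldsymbol\pi$.

If $\|h\|_\sigma\ge e$, restricting the integral to $[\sigma,\sigma']$ gives $V(h)\ge c(\ln\|h\|_\sigma)^{a(\sigma')}$. This proves (17). Since $a>1$, it also shows that $\sup_h\|h\|_\sigma e^{-V(h)}<\infty$ for every $\sigma$.

Fix versions of the countably many atoms with values in $I$. Then
$$m_t=\frac{u_0+\sum_\alpha p_\alpha\sum_{h\in S_\alpha}\pi_\alpha(h)e^{-V(h)}\,h\prod_{i\le t}h(X_i)}{1+\sum_\alpha p_\alpha\sum_{h\in S_\alpha}\pi_\alpha(h)e^{-V(h)}\prod_{i\le t}h(X_i)}.$$
For fixed $t$ the products are at most $C_1^t$. Both series therefore converge uniformly in $\boldsymbol\pi$ and in the sample, the upper one in every $H_\sigma$. The denominator is at least one. Thus $m_t$ is bounded and continuous in $\boldsymbol\pi$ in every $H_\sigma$, and posterior probabilities are continuous as well. By dominated convergence all payoffs are continuous in $\boldsymbol\pi$, and Lemma 1 gives (10). ∎

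From here through the proof of Theorem 1, $\Pi$ denotes this prior.

**Lemma 7.** *For $0<\sigma<s$, $R\ge1$ and $\eta>0$,*
$$\sup_{f\in B_{s,R}}\ \max_{t\le N}\ \mathbf E_f\|m_t\|_\sigma^4\le CN^{4\eta}.$$

*Proof.* We may take all the parameters rational. For large $N$, consider the task of size $N$ generated by $(s,R,\sigma,\eta)$, and fix $\sigma'\in(\sigma,s)$. By (10), Lemma 2, (16) and (17), its maximal payoff is at most
$$(N+1)\exp\big(L_N-c(\eta\ln N)^{a(\sigma')}\big).$$
This is negligible because $a(\sigma')>a(s)>1$.

By (12), every $f\in B_{s,R}$ is within a negligible distance of $S(B_{s,R})$. Coupling the samples as in Lemma 5, we obtain
$$\mathbf E_f\Pi_t\{\|h\|_\sigma>M^\eta\}\le CM^{-5\eta}$$
for all $f\in B_{s,R}$ and all integers $M\ge\max(t,1)$. For $t\le N$ and $y\ge N^\eta$, take $M=\lfloor y^{1/\eta}\rfloor$. This gives $\mathbf E_f\Pi_t\{\|h\|_\sigma>y\}\le Cy^{-5}$. Integrating in $y$ and applying Jensen's inequality proves the lemma. ∎

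**3.2. Proofs of the main results.**

*Proof of Theorem 1.* Fix $W$, $\varrho$ and $\varepsilon$. At the cost of a factor $(1+\varepsilon)^2$, replace $\varrho$ by a loss of the same kind from $\mathcal L$. Decreasing $s$ slightly, assume that it is rational. Choose an integer $R$ with $W\subset B_{s,R}$.

*Step 1: choice of the tasks.* Choose $\theta$ with $\kappa(\theta)\le1+\varepsilon$, and take $g$ and $W_N$ from Definition 2. The set $g+\theta(W_N\cap B_{s,R}-g)$ lies in $B_{s,R}$ and within a negligible distance of $W$. Since $n=o(N)$, the binomial probability in Lemma 4 tends to one. Lemmas 4 and 5(b) give, for large $N$,
$$\delta_{N-n}(W_N\cap B_{s,R},\varrho)\le(1+\varepsilon)^3\delta_N(W,\varrho)+1/N.$$
The left side is bounded. Hence some integer $1\le j\le N^2$ satisfies
$$\delta_{N-n}(W_N\cap B_{s,R},\varrho)\le j/N\le(1+\varepsilon)^3\delta_N(W,\varrho)+2/N.\tag{18}$$

If $\varrho$ is quadratic or of Bregman type, put $U=\mathcal F$. Otherwise $W$ is equicontinuous. By the Arzelà–Ascoli theorem it is covered by finitely many bands in $\mathcal U$ whose radius is small enough for Lemma 3. Let $U$ be any of these bands that meets $W$. It suffices to bound the risk on $W\cap U$.

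For large $N$, the label $(s,R,\varrho,U)$, the chain containing $W_N$ and the integer $j$ generate a task. Let $Z$ be its set (8), let $S=S(Z)$, and let $\pi$ be its component of the prior. By (18), $Z\supset W\cap U$.

The finite set $Z^\circ$ lies in a single member of the union (8), because these members form a chain. Therefore $\delta_{N-n}(Z^\circ,\varrho)\le j/N$. By (12), Lemma 5(b) and (18),
$$\delta_{N-n}(S,\varrho)\le(1+\varepsilon)^4\delta_N(W,\varrho)+C/N.\tag{19}$$
If $U$ is a band with center $g_0$, positivity of $P_{\tau_N}$ places $S$ in the band of the same radius with center $P_{\tau_N}g_0$. So Lemma 3 applies to $S$ in every case.

*Step 2: the risk on $S$.* By (10), (13) and Lemma 3,
$$\delta(f^*,S,\varrho)=\mathbf E_\pi\varrho(f^*,f)\le(1+\varepsilon)^3\delta_{N-n}(S,\varrho)+C_\varepsilon\,\mathbf E_\pi\|f^*-\bar m_\pi\|_r^2.\tag{20}$$
Fix $\sigma\in(r,s)$. By (15) and (16),
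$$\mathbf E_\pi\|f^*-\bar m_\pi\|_0^2\le N^{-1+o(1)}.$$
By Lemma 7 and the bound $\|\bar m_\pi\|_\sigma\le R$,
$$\mathbf E_\pi\|f^*-\bar m_\pi\|_\sigma^2\le N^{o(1)}.$$
Inequality (11) and Hölder's inequality now yield
$$\mathbf E_\pi\|f^*-\bar m_\pi\|_r^2\le N^{-1+r/\sigma+o(1)}.\tag{21}$$

*Step 3: return to $W$.* Every point of $Z$ is within a negligible distance of $S$. By Lemma 7, $\mathbf E_f\varrho^2(f^*,f)\le CN$ on $B_{s,R}$. Lemma 5(a) and (19)–(21) give
$$\delta(f^*,W\cap U,\varrho)\le(1+\varepsilon)^8\delta_N(W,\varrho)+N^{-1+r/\sigma+o(1)}.$$
Here $\varepsilon$ is arbitrary, and $\sigma$ may be arbitrarily close to the original $s$. This proves (6). ∎

*Proof of Proposition 1.* Fix a class (7) and $\theta\in(0,1)$. Choose $g'$ from a fixed countable dense subset of $L_2$, and a rational $\zeta'$, such that
$$\zeta+\|g-g'\|_0\le\zeta',\qquad \theta(\zeta'+\|g-g'\|_0)<\zeta.\tag{22}$$

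(a) Choose $\eta>0$ and a rational $Q'\ge Q$ with $\theta(1+\eta)Q'+(1-\theta)J(g)\le Q$. With $J'$ as in the statement, put
$$W'=\{f\in D:\ J'(f)\le Q',\ \|f-g'\|_0\le\zeta'\}.$$
Then $W\subset W'$ and $g+\theta(W'-g)\subset W$. When only the real parameter of $J'$ varies, the sets $W'$ form a chain. There are countably many such chains, and we put the first $N$ of them into $\mathcal C_N$.

(b) Let $k_N=\lceil\exp(\ln^2N)\rceil$. For $k\le k_N$, round $b_k$ up to a number $b'_k=e^{i/\ln N}$ with $i$ an integer. For $k>k_N$ put $b'_k=\infty$. For large $N$ all the integers $i$ satisfy $|i|\le\ln^4N$. The number of sequences of this form that are nonincreasing for $k\le k_N$ is at most
$$(k_N+1)^{2\ln^4N+1}\le\exp(C\ln^6N).$$
For each such sequence and each of the first $N$ pairs $(g',\zeta')$, put into $\mathcal C_N$ the one-element chain consisting of
$$W_N=\{f\in\mathcal F:\ J_{b'}(f)\le1,\ \|f-g'\|_0\le\zeta'\}.$$
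The total number of chains is at most $\exp(\ln^7N)$ for large $N$. The set $W_N$ that corresponds to our class contains $W$.

It remains to check (4). Let $f\in W_N$, $\tau=\lambda_{k_N}^{-1/2}$ and $l=\lfloor k_N^{1/4}\rfloor$. Then
$$\|f-P_\tau f\|_0^2\le C_1(\tau\lambda_l)^2+b'_l,$$
which is negligible. The squared tail of $P_\tau f$ from index $k$ on is at most $b'_k$ if $k\le k_N$. If $k>k_N$, it is at most $C_1\exp(-2\sqrt{\lambda_k})\le b_k$. Thus $J_b(P_\tau f)\le e^{1/\ln N}$. Since $J_b(g)<1$, this and (22) show that $g+\theta(P_\tau f-g)\in W$ for large $N$, uniformly in $f$. ∎

*Proof of Corollary 1.* We show that the remainder in (6) is of smaller order than the minimax risk when $\varepsilon$ is small. In case (b) this follows from $2(s-r)/(2s+d)<1-r/s$.

In case (a), put $g_1=(1-\eta)g+\eta u_0$ with $\eta>0$ small. The uniform norms of the $u_k$ grow at most polynomially [19], and so do the numbers $J(u_k)$. Hence, for small $c>0$ and large $N$, all the functions
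$$g_1+N^{-1/2}\sum_{1\le k\le N^c}\pm u_k$$
belong to $W$ and are bounded away from zero. Neighboring vertices of this cube satisfy $d_H^2\le C/N$. Assouad's lemma [20, Chapter 2] gives $\delta_N(W,\varrho_0)\ge c'N^{-1+c}$. Every divergence is bounded below by a positive multiple of $\varrho_0$. ∎

*Proof of Theorem 2.* We first show that, for $f,h\in\mathcal G$ and $z>0$,
$$|f-h|_\alpha^2\le\omega_\alpha^2(z)\big(1+2d_H^2(f,h)/z^2\big).\tag{23}$$
The quantity $\Delta=\int(f-h)^2/(f+h)\,d\mu$ lies between $d_H^2(f,h)$ and $2d_H^2(f,h)$. Contract $f$ and $h$ toward their midpoint by the factor $q=\min(1,z/\sqrt\Delta)$. This multiplies $\Delta$ by $q^2$. Hence $q|f-h|_\alpha\le\omega_\alpha(z)$, which gives (23).

Put $L=\ln(2M)$ and $z^2=L/N$. If $\omega_\alpha(z)=0$, the loss vanishes on $\mathcal G\times\mathcal G$ by (23), and the assertion for this $\alpha$ holds for any prior on $\mathcal G$. Each loss is bounded on $\mathcal G\times\mathcal G$. By total boundedness and coupling, there are finite sets $S_\alpha\subset W_\alpha$ such that every $\mathcal G$-valued estimator satisfies
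$$\delta(\hat f,W_\alpha,\varrho_\alpha)\le\delta(\hat f,S_\alpha,\varrho_\alpha)+\omega_\alpha^2(z).$$

Let $f_0$ be the average of all points of these sets, let $\Pi_*$ now be the unit mass at $f_0$, and put
$$\Pi=\frac12\Pi_*+\frac1{2M}\sum_\alpha\pi_\alpha.$$
Set $m_t=f_0$ when the marginal likelihood vanishes. Under every point of $\bigcup S_\alpha$ the likelihood of $f_0$ is almost surely positive. The risks at these points are therefore continuous in $(\pi_\alpha)$. By Lemma 1 we can arrange that $\delta(f^*,S_\alpha,\varrho_\alpha)=\mathbf E_{\pi_\alpha}\varrho_\alpha(f^*,f)$ for all $\alpha$.

For $\pi=\pi_\alpha$, the orthogonality of conditional expectation gives
$$\mathbf E_\pi|m_t-f|_\alpha^2=\mathbf E_\pi|m_{\pi,t}-f|_\alpha^2+\mathbf E_\pi|m_t-m_{\pi,t}|_\alpha^2.$$
Average over $t$, and use convexity, (23) and (14). We obtain
$$\delta(f^*,S_\alpha,\varrho_\alpha)\le\delta_{N-n}(W_\alpha,\varrho_\alpha)+\omega_\alpha^2(z)(1+2N/n).$$
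Finally, apply Lemma 4 with $g\in W_\alpha$ and $\theta=1-2\varepsilon$. For $N\ge N_0(\varepsilon)$ it bounds the first term by $(1+C\varepsilon)\delta_N(W_\alpha,\varrho_\alpha)$. ∎

*Proof of Corollary 2.* Assume (i). By (23), $\omega_\alpha(\sqrt{\ln(2M)/N})\le C_M\,\omega(N^{-1/2})$. Theorem 2, with $\varepsilon$ tending to zero slowly enough, gives (ii).

For the converse we use the two-point bound. If $d_H^2(f,h)\le1/N$, the Hellinger affinity of the two sample laws is at least $1/2$. The minimum of their densities then has integral at least $1/8$. So every estimator has risk at least $|f-h|^2/32$ at $f$ or at $h$.

If (i) fails, then along a subsequence there are such $f,h\in\mathcal G$ with $q^2:=|f-h|^2\ge c\,\delta_N(\mathcal G,\varrho)$. Let $W_1$ and $W_2$ be the first and last eighths of the segment from $f$ to $h$. By convexity of $d_H^2$, the two-point bound applies to the ends of each. Their minimax risks thus lie between $q^2/2048$ and $q^2/64$. Every estimator has risk at least $q^2/32$ on one of them, so (ii) fails. For $N$ outside the subsequence we take $W_1=W_2=\mathcal G$. ∎

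*Proof of Theorem 3.* Suppose that $\varrho$ is of Bregman type. Construct the prior as in the proof of Theorem 2, for the two losses $\varrho$ and $\varrho_0$, with sufficiently fine nets and $n=\lceil\varepsilon N\rceil$. By (13), (15) and Lemmas 3 and 4, the maximal risk for either loss is at most
$$(1+\varepsilon)^3\kappa(1-2\varepsilon)\,\delta_N+C_\varepsilon/N$$
for large $N$. The two losses are comparable, so $N\delta_N\to\infty$ for both. Letting $\varepsilon\to0$ slowly gives an adaptive estimator.

Conversely, fix $z_1<y<z_2$ in $I$. Choose a set $E$ of positive measure so small that some density $g\in\mathcal F$ equals $y$ on $E$ and is constant off $E$. Divide $E$ into $N^2$ cells of equal measure. Let $W(N)$ consist of the densities that equal $g$ off $E$ and are constant on each cell, with values in $[z_1,z_2]$ there. Let $\nu$ be the law on $\{z_1,z_2\}$ with mean $y$, and put
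$$\Gamma(v)=\int\ell(v,z)\,\nu(dz).$$
By convexity in $z$, the estimator that equals $v$ on $E$ and $g$ elsewhere has risk at most $\mu(E)\Gamma(v)$ on $W(N)$.

Take a member of $W(N)$ whose cell values, with at most one exception, are $z_1$ or $z_2$. Let $\pi$ be the law of a uniformly random permutation of these values. Given the sample and the values in the visited cells, the value in any other cell has a law within $O(1/N)$ of $\nu$ in total variation. Hence every estimator satisfies
$$\mathbf E_\pi\varrho(\hat f,f)\ge\mathbf E_\pi\int_E\Gamma(\hat f(x))\,d\mu-O(1/N).$$
It follows that $\delta_N(W(N),\varrho)\to\mu(E)\min\Gamma$. For an asymptotically minimax estimator, the expectation on the right has the same limit.

The same argument applies to $\varrho_0$. It shows that $\delta_N(W(N),\varrho_0)$ has a positive limit. It also shows that an estimator that is asymptotically minimax for $\varrho_0$ satisfies $\mathbf E_\pi\int_E(\hat f-y)^2d\mu\to0$.

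An estimator adaptive for both losses therefore forces $\Gamma(y)=\min\Gamma$. Then $\Gamma'(y)=0$, that is,
$$\frac{\partial_y\ell(y,z_1)}{y-z_1}=\frac{\partial_y\ell(y,z_2)}{y-z_2}.$$
Since $z_1$ and $z_2$ are arbitrary, $\partial_y\ell(y,z)=q(y)(y-z)$ for some continuous function $q$. As in Savage's characterization of the losses that elicit a mean [17], we integrate to obtain
$$\ell(y,z)=\int_z^yq(v)(v-z)\,dv.$$
This is the Bregman form with $\Phi''=q$. ∎
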